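# Well-posedness of the typical quasi concave/quasi convex saddle point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bounded functions satisfying the quasi convexity and semicontinuity assumptions of Sion's minimax theorem on a product of two bounded closed convex subsets of Banach spaces, with the uniform distance. This class is not stable under additive perturbations. We prove a variational principle that stays inside it, and deduce that the ill-posed problems form a σ-porous set if and only if one of the two sets is weakly compact. The same holds in the subclass of uniformly continuous functions. In this subclass we prove more: the typical problem remains well-posed, uniformly, under every closed convex constraint imposed on a single player, if and only if both sets are super weakly compact.

*2020 Mathematics Subject Classification.* 49K40, 49J35, 90C31, 26B25.

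*Key words and phrases.* Saddle point, well-posedness, Sion's theorem, quasi convexity, variational principle, porosity, super weak compactness.

## 1. Introduction

Let $X$ and $Y$ be nonempty bounded closed convex subsets of two real Banach spaces, and let $D>0$ be a bound for their diameters. We use the maximum distance on $X\times Y$. For a bounded function $f:X\times Y\to\mathbb R$ we write $\|f\|=\sup|f|$. We denote by $S(f)$ the problem of finding a saddle point of $f$, where the first player maximizes in $x$ and the second minimizes in $y$. With the notation of Caprari and Lucchetti [CL], put
$$\beta_f(y)=\sup_{x\in X}f(x,y),\qquad \alpha_f(x)=\inf_{y\in Y}f(x,y),\qquad \omega_f(x,y)=\beta_f(y)-\alpha_f(x).$$
The function $\omega_f$ is nonnegative, its zeros are the saddle points, and
$$\|\omega_f-\omega_g\|\le 2\|f-g\|.\tag{1.1}$$
The problem *has value* if $\inf\omega_f=0$. We work with three classes:

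- $\mathcal Q$, the bounded functions that are quasi concave in $x$ and quasi convex in $y$;
- $\mathcal S$, the members of $\mathcal Q$ that are upper semicontinuous in $x$ and lower semicontinuous in $y$;
- $\mathcal U$, the uniformly continuous members of $\mathcal Q$.

Each is complete for the uniform distance. Closed convex sets are weakly closed, so Sion's theorem [Si] takes the following form.

**Theorem 1.1 (Sion).** *If $f\in\mathcal S$ and $X$ or $Y$ is weakly compact, then $S(f)$ has value. If $X$ is weakly compact, then $\alpha_f$ attains its supremum.*

The next notion is that of [CL, Definition 1.3], which builds on [CM].

**Definition 1.1.** $S(f)$ is *well-posed* if it has a unique saddle point, and $(x_n,y_n)$ converges to this point whenever $\|f_n-f\|\to0$ and $\omega_{f_n}(x_n,y_n)-\inf\omega_{f_n}\to0$. Otherwise it is *ill-posed*.

For $f\in\mathcal S$ the function $\omega_f$ is lower semicontinuous. By (1.1) and Cantor's intersection theorem, $S(f)$ is then well-posed exactly when
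$$\inf\omega_f=0\qquad\text{and}\qquad \lim_{a\downarrow0}\operatorname{diam}\{\omega_f\le a\}=0.\tag{1.2}$$

It is shown in [CL, Corollary 3.1] that on compact sets Sion's assumptions give well-posedness in a generalized sense, with convergence along subsequences and without uniqueness. We ask how often they give well-posedness itself.

For convex programs, and for the concave/convex functions attached to them, strong answers to such questions are known [IL, VZ]. Variational principles without convexity assumptions are available for minimum problems [DR], and for saddle point and supinf problems [KMZ, GKR]. These results rest on adding a small function to the data. In our classes this is not allowed, nor can one reduce to the concave/convex case by rescaling the values.

**Example 1.1.** The function
$$e(s,t)=(1-3s)^+(1-2t)^++(3s-2)^+(2t-1)^+$$
is monotone on each horizontal and each vertical line of $\mathbb R^2$. Hence it belongs to $\mathcal U$ for $X=Y=[0,1]$. Suppose that $e(s,t)+k(t)-h(s)$ belongs to $\mathcal Q$ and that $\|h\|<1/2$. Taking $t=1$ and $t=0$, we see that $-h$ is nondecreasing on $[0,\frac23]$ and nonincreasing on $[\frac13,1]$. So $h$ cannot be strictly convex.

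Moreover, every concave/convex $L$ satisfies
$$L(0,\tfrac13)+L(1,\tfrac23)\le\tfrac13\big(2L(0,0)+L(0,1)+L(1,0)+2L(1,1)\big)\le L(\tfrac13,0)+L(\tfrac23,1).$$
Thus every $g=\theta\circ L$ with $\theta$ nondecreasing satisfies
$$\min\{g(0,\tfrac13),g(1,\tfrac23)\}\le\max\{g(\tfrac13,0),g(\tfrac23,1)\}.\tag{1.3}$$
This inequality fails whenever $\|g-e\|<1/6$.

In Section 2 we replace addition by three operations on level sets. In Section 3 we obtain a variational principle, and prove that the ill-posed problems are σ-porous in $\mathcal S$ and in $\mathcal U$ if and only if $X$ or $Y$ is weakly compact (Theorem 3.2).

Sections 4 and 5 contain the main result, Theorem 5.1. If $X$ and $Y$ are super weakly compact, then for $f$ in a dense $G_\delta$ subset of $\mathcal U$, *all* the problems obtained by confining one player to a closed convex subset are well-posed, with a common modulus. Otherwise no $f\in\mathcal U$ has this property. The positive case includes compact sets, and bounded closed convex subsets of Hilbert spaces or of $L^p$, $1<p<\infty$. As far as we know, both theorems are new already in Euclidean spaces.

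## 2. Operations preserving quasi concavity and quasi convexity

The map $f\mapsto f^T$, where $f^T(y,x)=-f(x,y)$, exchanges the players. So each statement below has a mirror version.

The first operation is a quasi convex hull in $y$. It preserves quasi concavity in $x$ because only one of the two functions involved depends on $x$.

**Lemma 2.1.** *Let $f\in\mathcal Q$, and let $\varphi:Y\to\mathbb R\cup\{+\infty\}$ be quasi convex and bounded below. Put*
$$g(x,y)=\min\Big\{f(x,y),\ \varphi(y),\ \inf_{\substack{y',y''\in Y\\ y\in[y',y'']}}\max\{f(x,y'),\varphi(y'')\}\Big\}.\tag{2.1}$$
*Then $g\in\mathcal Q$, and $g(x,\cdot)$ is the largest quasi convex minorant of $\min\{f(x,\cdot),\varphi\}$.*

*Proof.* Clearly $g$ is bounded. Fix $x$ and $t$, and consider the convex sets $N=\{f(x,\cdot)<t\}$ and $K=\{\varphi<t\}$. The set $\{g(x,\cdot)<t\}$ consists of $N$, $K$ and the segments joining them, so it equals $\operatorname{conv}(N\cup K)$. This proves the assertion on $g(x,\cdot)$.

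The maximum of a quasi concave function and a constant is quasi concave. Hence $g(\cdot,y)$ is an infimum of quasi concave functions, and is quasi concave. □

The second operation restores continuity. It is the level sum studied by Seeger and Volle [SV], applied once in each variable.

**Lemma 2.2.** *For $h\in\mathcal Q$ and $r>0$ there is a Lipschitz function $h_r\in\mathcal Q$ such that*
$$\inf_{\|y'-y\|\le r}h(x,y')\le h_r(x,y)\le\sup_{\|x'-x\|\le r}h(x',y).\tag{2.2}$$

*Proof.* Take $M>\|h\|$ and set
$$h^-(x,y)=\inf_{y'\in Y}\max\Big\{h(x,y'),\,\tfrac{2M}{r}\|y-y'\|-M\Big\}.$$
The maximum is jointly quasi convex in $(y,y')$, quasi concave in $x$, and $2M/r$-Lipschitz in $y$. Therefore $h^-$ belongs to $\mathcal Q$ and is $2M/r$-Lipschitz in $y$. The maximum equals $h(x,y)$ for $y'=y$, and exceeds $M$ for $\|y-y'\|>r$. So
$$\inf_{\|y'-y\|\le r}h(x,y')\le h^-(x,y)\le h(x,y).$$
Now put
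$$h_r(x,y)=\sup_{x'\in X}\min\Big\{h^-(x',y),\,M-\tfrac{2M}{r}\|x-x'\|\Big\}.$$
By the mirror argument, $h_r$ belongs to $\mathcal Q$, is $2M/r$-Lipschitz in $x$, and lies between $h^-(x,y)$ and $\sup_{\|x'-x\|\le r}h^-(x',y)$. It inherits the Lipschitz constant of $h^-$ in $y$. □

The third operation attaches a new function on top of a region where $g(\cdot,y)$ is maximal.

**Lemma 2.3.** *Let $g,L\in\mathcal Q$ and $u:Y\to\mathbb R$, with $L$ and $u$ continuous. Suppose that $g(x,y)\le u(y)$ everywhere, with equality whenever $L(x,y)\ge u(y)$. Then $G=g+(L-u)^+$ belongs to $\mathcal Q$.*

*Proof.* We have $G=L$ on $\{L\ge u\}$ and $G=g$ on $\{L\le u\}$. The set $\{G(\cdot,y)\ge t\}$ equals $\{L(\cdot,y)\ge t\}$ if $t>u(y)$, and $\{g(\cdot,y)\ge t\}$ otherwise. In both cases it is convex.

Now fix $x$ and omit it from the notation. Let $G(y_1),G(y_2)\le t$ and $y\in[y_1,y_2]$. Since $g\le G$, we have $g\le t$ on $[y_1,y_2]$. This gives $G(y)\le t$ if $L(y)\le u(y)$.

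Suppose that $L(y)>u(y)$. We claim that each segment $[y,y_i]$ contains a point $z_i$ with $L(z_i)\le t$. If $L(y_i)\ge u(y_i)$, take $z_i=y_i$. Otherwise continuity gives a point $z_i$ with $L(z_i)=u(z_i)$, and then $L(z_i)=g(z_i)\le t$. As $y\in[z_1,z_2]$, we conclude that $G(y)=L(y)\le t$. □

## 3. A variational principle and porosity of the ill-posed problems

We begin by turning a rectangle of approximate saddle points into an isolated rectangle of exact ones.

**Lemma 3.1.** *Let $f\in\mathcal Q$ and $\delta>0$, and let $U\subset X$, $V\subset Y$ be nonempty and convex. There are $g\in\mathcal Q$ and $v\in\mathbb R$ with $\|g-f\|\le\frac12\big(\sup_{U\times V}\omega_f+3\delta\big)$ and*
$$g=v\ \text{ on }U\times V,\qquad g\le v-\delta\ \text{ on }(X\setminus U)\times V,\qquad g\ge v+\delta\ \text{ on }U\times(Y\setminus V).\tag{3.1}$$
*If $f\in\mathcal S$ and $U,V$ are singletons, then $g$ can be taken in $\mathcal S$.*

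*Proof.* Put $a=\inf_U\alpha_f$ and $b=\sup_V\beta_f$, so that $b-a=\sup_{U\times V}\omega_f$. Let $g_1$ be given by Lemma 2.1, with $\varphi=a-2\delta$ on $V$ and $\varphi=+\infty$ elsewhere. The function $f(x,\cdot)-(b-a+2\delta)$ is a quasi convex minorant of $\min\{f(x,\cdot),\varphi\}$. When $x\in U$, so is the function equal to $a-2\delta$ on $V$ and to $a$ elsewhere. Hence $f-(b-a+2\delta)\le g_1\le f$, and
$$g_1\le a-2\delta\ \text{ on }X\times V,\qquad g_1=a-2\delta\ \text{ on }U\times V,\qquad g_1\ge a\ \text{ on }U\times(Y\setminus V).$$

Let $g_2(\cdot,y)$ be the least quasi concave majorant of $g_1(\cdot,y)$ that is at least $a-\delta$ on $U$. By the mirror version of Lemma 2.1, $g_2\in\mathcal Q$. One such majorant is $g_1(\cdot,y)+\delta$. When $y\in V$, another is the function equal to $a-\delta$ on $U$ and to $a-2\delta$ elsewhere. Thus $g_2$ satisfies (3.1) with $v=a-\delta$, and
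$$-(b-a+2\delta)\le g_2-f\le\delta .$$
Adding a constant to $g_2$ gives $g$.

Suppose now that $f\in\mathcal S$ and $V=\{y_0\}$. By (2.1), $g_1(\cdot,y)$ is an infimum of upper semicontinuous functions. For $y\ne y_0$, the set $\{y'\in Y: y\in[y',y_0]\}$ is a compact segment, so the infimum in (2.1) is attained. Put $N_t=\{f(x,\cdot)\le t\}$. Then $\{g_1(x,\cdot)\le t\}$ equals $N_t$ for $t<a-2\delta$, and $\operatorname{conv}(N_t\cup\{y_0\})$ otherwise. These sets are closed, because $N_t$ is closed, convex and bounded. So $g_1\in\mathcal S$. If $U$ is a singleton, the mirror argument gives $g_2\in\mathcal S$. □

The variational principle follows.

**Theorem 3.1.** *Let $\mathcal F$ be $\mathcal S$ or $\mathcal U$. Given $f\in\mathcal F$, $(x_0,y_0)\in X\times Y$ and $\delta,r>0$, there is $g\in\mathcal F$ such that:*

1. $\|g-f\|\le\frac12\omega_f(x_0,y_0)+2\delta$;
2. *$(x_0,y_0)$ is a saddle point of $g$;*
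3. *$\omega_g\ge\delta$ at all points whose distance from $(x_0,y_0)$ exceeds $r$.*

*For $\mathcal F=\mathcal S$ one can also take $r=0$.*

*Proof.* Let $h$ and $v$ be given by Lemma 3.1 with $U=\{x_0\}$ and $V=\{y_0\}$. For every function $g$ we have $\omega_g(x,y)\ge g(x_0,y)-g(x,y_0)$. So $g=h$ works for $\mathcal S$, with $r=0$.

For $\mathcal U$, decrease $r$ so that $f$ varies by at most $\delta/2$ between points at distance at most $r$, and take $g=h_r$. Then (2.2) gives assertion 1. It also gives
$$g(x,y_0)\le v\le g(x_0,y)\qquad\text{for all }x,y.$$
The left inequality has margin $\delta$ if $\|x-x_0\|>r$, and the right one has margin $\delta$ if $\|y-y_0\|>r$. This proves assertions 2 and 3. □

By (1.1), the factor $\frac12$ cannot be lowered.

We call a subset of a metric space *porous* if, for some $\lambda>0$, every ball of radius $\rho>0$ contains a ball of radius $\lambda\rho$ that misses the subset. A countable union of porous sets is *σ-porous*. Such a set is of the first category.

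**Theorem 3.2.** *Let $\mathcal F$ be $\mathcal S$ or $\mathcal U$, and let $\mathcal F_0$ be the closed subspace of those $f\in\mathcal F$ for which $S(f)$ has value.*

1. *The ill-posed problems of $\mathcal F_0$ form a σ-porous subset of $\mathcal F_0$, and a porous one if $\mathcal F=\mathcal S$.*
2. *The ill-posed problems of $\mathcal F$ form a σ-porous subset of $\mathcal F$ if and only if $X$ or $Y$ is weakly compact.*

*Proof.* 1. Let $\mathcal W_n$ be the set of $f\in\mathcal F_0$ such that $\operatorname{diam}\{\omega_f\le a\}\le1/n$ for some $a>0$. By (1.2), the well-posed problems are those in $\bigcap_n\mathcal W_n$.

Given $f\in\mathcal F_0$ and $\delta>0$, choose $(x_0,y_0)$ with $\omega_f(x_0,y_0)\le\delta$, and apply Theorem 3.1 with $r=1/(2n)$. Then $g\in\mathcal F_0$ and $\|g-f\|\le5\delta/2$. If $h\in\mathcal F_0$ and $\|h-g\|\le\delta/4$, then $\{\omega_h\le\delta/4\}\subset\{\omega_g<\delta\}$, so $h\in\mathcal W_n$. Thus the ball of radius $3\delta$ around $f$ contains a ball of radius $\delta/4$ lying in $\mathcal W_n$. For $\mathcal S$ we take $r=0$, and the same ball works for all $n$.

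2\. If $X$ or $Y$ is weakly compact, then $\mathcal F_0=\mathcal F$ by Theorem 1.1. Suppose that neither is. By a theorem of James [Ja], there are $\vartheta>0$ and a sequence $(x_k)$ in $X$ such that
$$\operatorname{dist}\big(\operatorname{conv}\{x_k:k\le n\},\operatorname{conv}\{x_k:k>n\}\big)\ge\vartheta\qquad\text{for all }n.$$
Put $C_0=X$ and $C_n=\operatorname{conv}\{x_k:k\ge n\}$ for $n\ge1$. A ball of radius $r<\vartheta/2$ meets only finitely many $C_n$. So $i(x)=\max\{n:x\in C_n\}$ is quasi concave, unbounded on $X$, and bounded on each such ball.

Define $j$ on $Y$ in the same way, and let $r$ be small enough for both sets. The function $h(x,y)=\operatorname{sign}(i(x)-j(y))$ is in $\mathcal Q$. By (2.2), $\beta_{h_r}\equiv1$ and $\alpha_{h_r}\equiv-1$. Hence the open set $\mathcal F\setminus\mathcal F_0$ is nonempty. It consists of ill-posed problems, and by Baire's theorem it is not of the first category. □

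Lemma 3.1 also shows that the concave/convex functions, together with all their monotone transforms, make up only a small part of the space under study.

**Proposition 3.1.** *Suppose that $X$ or $Y$ is weakly compact and that neither is a singleton. The members of $\mathcal U$ of the form $\theta\circ L$, with $\theta$ nondecreasing and $L$ concave/convex, form a nowhere dense set.*

*Proof.* Let $f\in\mathcal U$ and $\delta>0$. Choose relatively open balls $U\subset X$ and $V\subset Y$ with $\sup_{U\times V}\omega_f\le\delta$, and take $g,v$ from Lemma 3.1. Choose continuous affine functions $s$ and $t$ that map a segment of $U$ and a segment of $V$, respectively, onto $[0,1]$.

On $U\times V$ replace $g$ by $v+\kappa\,e(s(x),t(y))$, where $\kappa>0$ is so small that the added term is at most $\delta$. By (3.1), the resulting function $h$ is still in $\mathcal Q$. For small $r$ we have $\|h_r-f\|\le4\delta$, and $h_r$ violates (1.3) on the product of the two segments. All functions close enough to $h_r$ violate it too. □

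## 4. Constraints on one player: characterization via level sets

For nonempty closed convex sets $A\subset X$ and $B\subset Y$, let $\omega_f^{A,B}$ be the function $\omega$ of the restriction of $f$ to $A\times B$. We call the pair $(A,B)$ *unilateral* if $A=X$ or $B=Y$.

**Definition 4.1.** A function $f\in\mathcal U$ is *unilaterally well-posed* if:

1. its restriction to $A\times B$ has a saddle point for each unilateral pair $(A,B)$;
2. for each $\delta>0$ there is $a>0$ such that $\operatorname{diam}\{\omega_f^{A,B}\le a\}\le\delta$ for all unilateral pairs.

By (1.2), all these restricted problems are then well-posed. They include $S(f)$ and the best reply problems, in which $A$ or $B$ is a singleton. They form an uncountable family in general, so they cannot be handled one at a time by Baire's theorem.

We recall the relevant geometric notion. A *$\delta$-tree of height $n$* is a family $(z_s)$, indexed by the binary words of length at most $n$, such that $z_s=\frac12(z_{s0}+z_{s1})$ and $\|z_{s0}-z_{s1}\|\ge\delta$ for every word $s$ of length less than $n$. A bounded closed convex set $C$ is *super weakly compact* if, for each $\delta>0$, the heights of the $\delta$-trees in $C$ are bounded. Compact convex sets have this property, and so do bounded closed convex subsets of superreflexive spaces. We use two known facts about a super weakly compact convex set $C$.

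- **(F1)** $C$ is weakly compact and carries a convex function $c:C\to[0,1]$ with the following property: for each $\delta>0$ there is $\mu>0$ such that
$$c\big(\tfrac{z+z'}2\big)\le\tfrac12\big(c(z)+c(z')\big)-\mu\qquad\text{whenever }\|z-z'\|\ge\delta.\tag{4.1}$$
See [Ra, CCWZ, LR].
- **(F2)** The set $C^\sharp=\{z^*|_C:\|z^*\|\le1\}$ is super weakly compact in $\ell_\infty(C)$. This is the theorem that the adjoint of a super weakly compact operator is super weakly compact [Be] (see also [LR]), applied to the canonical operator from $\ell_1(C)$ into the ambient space.

For one given $\delta$, the function in (4.1) can be taken Lipschitz. Indeed, replace $c$ by $z\mapsto\inf_{z'\in C}\{c(z')+\frac4\delta\|z-z'\|\}$. Only points with $\|z-z'\|\le\delta/4$ matter in this infimum, so (4.1) for $c$ at $\delta/2$ gives (4.1) for the new function at $\delta$.

We say that $f$ satisfies $(C_\delta)$ if there is $a>0$ such that
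$$\operatorname{diam}\{x\in X:f(x,y)\ge\beta_f(y)-a\}\le\delta\qquad\text{for all }y\in Y,\tag{4.2}$$
$$\beta_f\big(\tfrac{y_1+y_2}2\big)\le\max\{\beta_f(y_1),\beta_f(y_2)\}-a\qquad\text{whenever }\|y_1-y_2\|\ge\delta.\tag{4.3}$$
This condition is open: if $\|h-f\|\le a/4$, then $h$ satisfies it with $a/2$.

**Proposition 4.1.** *A function $f\in\mathcal U$ is unilaterally well-posed if and only if $f$ and $f^T$ satisfy $(C_\delta)$ for all $\delta>0$. In this case $X$ and $Y$ are super weakly compact.*

*Proof.* Let $f$ be unilaterally well-posed, and let $a$ correspond to $\delta/4$ in Definition 4.1. Taking $B=\{y\}$ gives (4.2).

Let $\|y_1-y_2\|\ge\delta$, and let $m$ be the midpoint. Since $\beta_f$ is quasi convex, we have $\beta_f\ge\beta_f(m)$ on one of the two halves of the segment, say on $B=[m,y_1]$. If $\bar x$ is the first component of a saddle point on $X\times B$, then $\omega^{X,B}_f(\bar x,y)=\beta_f(y)-\beta_f(m)$. This vanishes at $y=m$, so it exceeds $a$ at $y=y_1$. Hence (4.3) holds. The same argument applies to $f^T$.

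Conversely, assume the conditions $(C_\delta)$. By (4.3), every $\delta$-tree in $Y$ has a branch along which $\beta_f$ increases by at least $a$ at each step. As $\beta_f$ is bounded, $Y$ is super weakly compact. Likewise, so is $X$. By Theorem 1.1, every restricted problem has value.

Suppose that $\omega_f^{X,B}(x_i,y_i)\le a/3$ for $i=1,2$, and put $v=\inf_B\beta_f$. Then $v\le\beta_f(y_i)\le v+a/3$, so (4.3) gives $\|y_1-y_2\|<\delta$. Moreover,
$$f(x_i,y_1)\ge\beta_f(y_i)-a/3\ge\beta_f(y_1)-2a/3,$$
so (4.2) gives $\|x_1-x_2\|\le\delta$. The pairs $(A,Y)$ are treated by means of $f^T$. This proves the second requirement of Definition 4.1, and the first follows from (1.2). □

## 5. The super weakly compact case

We can now state the main result.

**Theorem 5.1.** *The following are equivalent:*

1. *$X$ and $Y$ are super weakly compact;*
2. *the unilaterally well-posed functions form a dense $G_\delta$ subset of $\mathcal U$;*
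3. *some $f\in\mathcal U$ is unilaterally well-posed.*

The substance of the proof is in the next proposition. After rescaling the values, we cut $f$ with a convex function $u$ lying below $\beta_f$, whose nearly supporting affine functions at each point are close to one another. Sion's theorem on slices of $Y$ shows that this creates a flat top in $x$ for every $y$ at once. On this top we attach a concave/convex function, to which an additive perturbation can be applied.

**Proposition 5.1.** *If $X$ and $Y$ are super weakly compact and $\delta>0$, the Lipschitz members of $\mathcal U$ satisfying $(C_\delta)$ are dense in $\mathcal U$.*

*Proof.* Fix $f\in\mathcal U$ and $\varepsilon>0$. We may assume that $\inf\beta_f=0$. Choose Lipschitz convex functions $c_X:X\to[0,1]$ and $c_Y:Y\to[0,1]$ satisfying (4.1) for our $\delta$, with a common $\mu\in(0,1]$.

**Step 1: rescaling.** We use the classical idea of approximating a quasi convex function by a monotone transform of a convex one (compare [Ka]), but only for $\beta_f$.

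The sets $K_j=\{\beta_f\le j\varepsilon\}$, $j\ge1$, are nonempty and convex, and $K_N=Y$ for some $N$. Since $\beta_f$ is uniformly continuous, there is $\rho>0$ such that $\operatorname{dist}(y,K_j)\ge\rho$ whenever $y\in Y\setminus K_{j+1}$. Put $\Lambda=\max\{3,D/\rho\}$ and
$$w(y)=\max\Big\{1,\ \max_{1\le j\le N}\Lambda^j\operatorname{dist}(y,K_j)/\rho\Big\}.$$
This function is convex and Lipschitz. It equals $1$ on $K_1$, and $\Lambda^{j-1}\le w\le\Lambda^{j+1}$ on $K_{j+1}\setminus K_j$. Therefore
$$\Lambda^{\beta_f/\varepsilon-2}\le w\le\Lambda^{\beta_f/\varepsilon+1}.$$
The function $F=\Lambda^{4+2f/\varepsilon}$ belongs to $\mathcal U$ and has a positive lower bound. It satisfies
$$w^2+8\le 9w^2\le\beta_F\le\Lambda^8w^2.\tag{5.1}$$

**Step 2: the function $u$.** Let $u_0=w^2+c_Y$. It is convex and has a Lipschitz constant $k>0$. Choose $\sigma\in(0,\mu/4]$ so small that
$$|w(y)-w(z)|\le\sqrt{8\sigma}\quad\Longrightarrow\quad|w(y)^2-w(z)^2|\le\tfrac12 .$$
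We smooth $u_0$ in the usual way, by adding a uniformly convex term to its conjugate. Let $P=kY^\sharp$. By (F1) and (F2), there is a convex function $c:P\to[0,1]$ satisfying (4.1) at distance $1/8$, with a constant $\mu'\in(0,1]$. For $p\in P$ put
$$u_0^*(p)=\sup_Y(p-u_0),\qquad \ell_p=p-u_0^*(p)+\sigma(1-c(p)),$$
and let $u=\sup_{p\in P}\ell_p$. Each $\ell_p$ is affine and $k$-Lipschitz on $Y$, so $u$ is convex and $k$-Lipschitz.

Extending $u_0$ to a $k$-Lipschitz convex function on the whole space and taking subgradients, we get $u_0=\sup_{p\in P}(p-u_0^*(p))$. Together with (5.1), this gives
$$1\le u_0\le u\le u_0+\sigma,\qquad u+6\le\beta_F\le\Lambda^8u.\tag{5.2}$$

Put $\eta=\sigma\mu'/2\le1/8$. We call $p$ *active at $y$* if $\ell_p(y)\ge u(y)-\eta$. We need two properties.

(a) *If $p$ and $q$ are active at $y$, then $|\ell_p-\ell_q|\le\frac12$ on $Y$.*

If $\sup_Y|p-q|\ge1/8$, the convexity of $u_0^*$ would give $\ell_{(p+q)/2}(y)\ge u(y)-\eta+\sigma\mu'>u(y)$. So $\sup_Y|p-q|<1/8$. Since $|\ell_p(y)-\ell_q(y)|\le\eta$, we get $|\ell_p-\ell_q|\le\eta+\frac14$ on $Y$.

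(b) *If $p$ is active at $y$ and at $z$, then $|u(y)-u(z)|\le2$.*

Let $m=\frac12(y+z)$. Then $u_0(m)+\sigma\ge\ell_p(m)\ge\frac12(u_0(y)+u_0(z))-\eta$. By the convexity of $w$ and $c_Y$,
$$\tfrac14\big(w(y)-w(z)\big)^2\le\tfrac12\big(u_0(y)+u_0(z)\big)-u_0(m)\le2\sigma.$$
The choice of $\sigma$ now gives $|u(y)-u(z)|\le\frac12+1+\sigma\le 2$.

**Step 3: the flat top.** Let $g$ be given by Lemma 2.1, applied to $F$ and $\varphi=u$. By (5.2), $\Lambda^{-8}F(x,\cdot)$ is a quasi convex minorant of both $F(x,\cdot)$ and $u$. Hence
$$\Lambda^{-8}F\le g\le\min\{F,u\}.\tag{5.3}$$

Let $P'$ be the set of those $p$ that are active at some point. For $p\in P'$ choose such a point $z_p$, and set
$$Y_p=\{y\in Y:\ell_p(y)\ge u(z_p)-3\}.$$
This closed convex set contains $z_p$, and on it $\beta_F\ge\ell_p+6\ge u(z_p)+3$. Theorem 1.1, applied on $X\times Y_p$, yields $x_p\in X$ with
$$F(x_p,\cdot)\ge u(z_p)+3\quad\text{on }Y_p.\tag{5.4}$$
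Let $C(y)=\operatorname{conv}\{x_p:p\text{ is active at }y\}$. Choose $\rho_1>0$ such that $F$ varies by at most $1$ between points at distance at most $\rho_1$. We claim that
$$g(x,y)=u(y)\quad\text{whenever $x$ is within $\rho_1$ of a point of }C(y).\tag{5.5}$$

Let $J$ consist of $y$ and of all $y'\in Y$ such that $y\in[y',y'']$ for some $y''\in Y$ with $u(y'')<u(y)$. By (2.1), it suffices to prove that $F(x,\cdot)\ge u(y)$ on $J$.

Let $y'\in J$. There is a $q$, active at $y$, with $\ell_q(y')\ge\ell_q(y)$. This is trivial if $y'=y$. Otherwise choose an active $q$ with $\ell_q(y)>u(y'')\ge\ell_q(y'')$, and use that $\ell_q$ is affine. For every $p$ active at $y$, properties (a) and (b) now give
$$\ell_p(y')\ge\ell_q(y')-\tfrac12\ge u(y)-1\ge u(z_p)-3 .$$
Thus $y'\in Y_p$. By (5.4) and (b), $F(x_p,y')\ge u(y)+1$. Quasi concavity extends this inequality to all of $C(y)$, and the choice of $\rho_1$ proves (5.5).

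**Step 4: a concave/convex function on the top.** Define
$$L_0(x,y)=\sup\Big\{\sum_i\lambda_i\ell_{p_i}(y)-\Big\|x-\sum_i\lambda_ix_{p_i}\Big\|\Big\},$$
where the supremum runs over the finite families with $p_i\in P'$, $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. The function $L_0$ is Lipschitz and is convex in $y$. It is concave in $x$, because a mixture of two such families is again such a family. Also $\beta_{L_0}=u$.

Choose $\gamma>0$ with $3\gamma\le\eta$ and $3\gamma(1+D/\eta)\le\rho_1$, and put
$$L(x,y)=L_0(x,y)+\gamma\,(2-c_X(x)).$$
Then $L$ is Lipschitz and concave/convex, and
$$u+\gamma\le\beta_L\le u+2\gamma.\tag{5.6}$$

Suppose that $L(x,y)\ge u(y)$. Then $L_0(x,y)\ge u(y)-2\gamma$, so some family satisfies
$$\sum_i\lambda_i\big(u(y)-\ell_{p_i}(y)\big)+\Big\|x-\sum_i\lambda_ix_{p_i}\Big\|<3\gamma .$$
All terms are nonnegative. Hence the $p_i$ that are not active at $y$ have total weight less than $3\gamma/\eta\le1$. Deleting them and normalizing the remaining weights moves the barycenter by at most $3\gamma D/\eta$, to a point of $C(y)$. By (5.5), $g(x,y)=u(y)$.

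Lemma 2.3 therefore applies, and $G=g+(L-u)^+$ belongs to $\mathcal Q$. Where $L\ge u$ we have $G=L\le 2u=2g\le2F$. With (5.3), this gives
$$\Lambda^{-8}F\le G\le2F,\qquad G\le\max\{u,L\}.\tag{5.7}$$

**Step 5: restoring continuity.** Let $K>0$ be a Lipschitz constant for both $L$ and $u$. Take $r>0$ such that $4Kr\le\gamma\mu$ and such that $f$ varies by at most $\varepsilon$ between points at distance at most $r$. Let $H=G_r$ be given by Lemma 2.2. By (2.2), (5.6) and (5.7),
$$H(x,y)\le\max\{u(y),L(x,y)+Kr\},\qquad \beta_H\le\beta_L.\tag{5.8}$$
If $L(x,y)\ge u(y)+\gamma/2$, then $L(x,y')\ge u(y')$ for $\|y'-y\|\le r$. At these points $G=L$, so $H(x,y)\ge L(x,y)-Kr$. In view of (5.6),
$$\beta_H\ge\beta_L-Kr.\tag{5.9}$$

We verify (4.2) for $H$. Suppose that $H(x,y)\ge\beta_H(y)-Kr$. Then $H(x,y)\ge\beta_L(y)-2Kr>u(y)$, so (5.8) gives $L(x,y)\ge\beta_L(y)-3Kr$. If two such points $x$ were at distance at least $\delta$, the value of $L(\cdot,y)$ at their midpoint would be at least
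$$\beta_L(y)-3Kr+\gamma\mu>\beta_L(y),$$
which is impossible.

We verify (4.3) for $H$. By (5.2), (5.6), (5.8) and (5.9),
$$u_0\le\beta_H\le u_0+\sigma+2\gamma\le u_0+\mu/2 .$$
The function $u_0=w^2+c_Y$ satisfies the inequality (4.1) with constant $\mu$. So $\beta_H$ satisfies (4.3) with constant $\mu/2$. Thus $H$ satisfies $(C_\delta)$.

Finally, let $\theta(s)=\frac\varepsilon2(\log_\Lambda s-4)$, so that $\theta\circ F=f$, and put $\tilde f=\theta\circ H$. The values of $H$ lie in a compact subinterval of $(0,\infty)$, on which $\theta$ is increasing and bi-Lipschitz. Hence $\tilde f$ is a Lipschitz member of $\mathcal U$ satisfying $(C_\delta)$. By (5.7), $\|\theta\circ G-f\|\le4\varepsilon$. By (2.2) and the choice of $r$, we conclude that $\|\tilde f-f\|\le5\varepsilon$. □

*Proof of Theorem 5.1.* Assume 1. For each $n$, the set of $f\in\mathcal U$ satisfying $(C_{1/n})$ is open, and it is dense by Proposition 5.1. Exchanging the players, the same is true of the set of $f$ for which $f^T$ satisfies $(C_{1/n})$. By Proposition 4.1, the intersection of all these sets consists exactly of the unilaterally well-posed functions. Baire's theorem gives 2. Clearly 2 implies 3, and 3 implies 1 by Proposition 4.1. □

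We end with a consequence for stability under changes of the constraint.

**Corollary 5.1.** *Let $X$ and $Y$ be super weakly compact. For all $f$ in a dense $G_\delta$ subset of $\mathcal U$, the restriction of $f$ to $X\times B$ has exactly one saddle point for each nonempty closed convex $B\subset Y$. This point is a uniformly continuous function of $B$ for the Hausdorff distance. The same holds for the restrictions to $A\times Y$. In particular, both best reply maps are single valued and uniformly continuous.*

*Proof.* Let $f$ be unilaterally well-posed, with modulus of continuity $\tau$. Existence and uniqueness follow from Definition 4.1. Let $(x,y)$ be the saddle point on $X\times B$, and let the Hausdorff distance between $B$ and $B'$ be less than $s$. Choose $y'\in B'$ with $\|y-y'\|\le s$. Then $\omega_f^{X,B'}(x,y')\le2\tau(s)$. If $a$ corresponds to $\delta$ in Definition 4.1 and $2\tau(s)\le a$, the saddle point on $X\times B'$ lies within $\delta+s$ of $(x,y)$. The other case is symmetric, and best replies correspond to singletons. □

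**Remark 5.1.** Theorem 5.1 is a category statement, and we do not claim that its exceptional set is σ-porous. It does not cover constraints imposed on both players at once. When $X$ and $Y$ are compact, $\mathcal U$ is the class of all continuous functions in Sion's theorem, and Theorems 3.2 and 5.1 apply with no further assumption.

## References

[Be] B. Beauzamy, Opérateurs uniformément convexifiants, Studia Math. 57 (1976), 103–139.

[CL] E. Caprari and R. E. Lucchetti, Well-posed saddle point problems, J. Nonlinear Convex Anal. 6 (2005), 271–281.

[CM] E. Cavazzuti and J. Morgan, Well-posed saddle point problems, Lecture Notes in Pure and Applied Mathematics 86, Marcel Dekker, New York, 1983, 61–76.

[CCWZ] L. Cheng, Q. Cheng, B. Wang and W. Zhang, On super-weakly compact sets and uniformly convexifiable sets, Studia Math. 199 (2010), 145–169.

[DR] R. Deville and J. P. Revalski, Porosity of ill-posed problems, Proc. Amer. Math. Soc. 128 (2000), 1117–1124.

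[GKR] D. Gaumont, D. Kamburova and J. P. Revalski, Generic variational principles for supinf problems with constraints, arXiv:2609.28289.

[IL] A. D. Ioffe and R. E. Lucchetti, Typical convex program is very well posed, Math. Program. 104 (2005), 483–499.

[Ja] R. C. James, Weak compactness and reflexivity, Israel J. Math. 2 (1964), 101–119.

[KMZ] D. Kamburova, R. Marinov and N. Zlateva, Saddle points in completely regular topological spaces, arXiv:2306.14001.

[Ka] Y. Kannai, Approximation of convex preferences, J. Math. Econom. 1 (1974), 101–106.

[LR] G. Lancien and M. Raja, Nonlinear aspects of super weakly compact sets, Ann. Inst. Fourier 72 (2022), 1305–1328.

[Ra] M. Raja, Finitely dentable functions, operators and sets, J. Convex Anal. 15 (2008), 219–233.

[SV] A. Seeger and M. Volle, On a convolution operation obtained by adding level sets: classical and new results, RAIRO Rech. Opér. 29 (1995), 131–154.

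[Si] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958), 171–176.

[VZ] L. Veselý and L. Zajíček, On the differentiability of saddle and biconvex functions and operators, J. Convex Anal. 27 (2020), 705–731.
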